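# When Does Mean Field Control Approximate Cooperative MARL with Non-Uniform Interaction? An Uncomputable Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-Field Control (MFC) replaces a cooperative Multi-Agent Reinforcement Learning (MARL) problem by one that ignores who interacts with whom. We ask for which models this is valid on every doubly stochastic interaction matrix, and prove that no effective criterion exists. We construct a finite model with affine transitions and a price $\theta$ on one action, whose worst-case MFC error is exactly $\max\{\theta^*-\theta,0\}$ for an **uncomputable** number $\theta^*$. The construction works at every rational discount factor, with arbitrarily weak coupling, and on regular graphs of any degree $K\ge3$. If the model is an input, one cannot even distinguish zero error from a normalized error of $1/5$. The main step is a single local statistic of finite permutation actions whose extremal value is uncomputable. This strengthens the undecidability theorem behind the disproof of the Aldous–Lyons conjecture. Finally, for arbitrary Lipschitz rewards, we give a computable, network-free formula for the best and worst value of a policy over all matrices with entries at most $1/K$, accurate to $\mathcal O(1/\sqrt K)$.

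## 1 Introduction

The joint state space of a multi-agent system grows exponentially with the population. MFC avoids this growth by following one representative agent. It is known to be accurate when all agents interact uniformly, but in traffic, wireless and economic networks each agent responds mainly to a few neighbours.

Mondal, Aggarwal and Ukkusuri [2022] asked whether MFC remains accurate when the interaction is an arbitrary doubly stochastic matrix $W$. A positive answer would let one design policies without knowing the network. They stated an $\mathcal O(1/\sqrt N)$ error bound for $N$ agents with affine rewards, uniform in $W$, and left other rewards open. That bound does not hold under its stated hypotheses (Example 1). This leaves the problem of finding the right hypotheses or, failing that, the worst-case error of a given model. We show that neither can be found effectively, and we identify the part of the error that can be computed.

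### 1.1 Contributions

Theorem 1 gives one finite model in which MFC is valid on all networks exactly when a price exceeds an uncomputable threshold. Its reward does not depend on the mean field, and its transitions are affine. Its horizon is finite, so on each given network it is an ordinary finite decision problem. The uncomputability comes only from asking for a guarantee over all networks.

Theorem 2 shows that the obstruction is not a matter of fine precision. No algorithm separates models in which MFC is exact from models in which it loses a constant fraction of the reward range.

Theorem 3, the combinatorial core, shows that one fixed subgroup test has an uncomputable sofic value.

Theorem 4 is positive. For arbitrary Lipschitz rewards it determines the worst-case error in the limit of weak individual ties. By Theorem 1, no computable expression can do this exactly at any fixed degree $K\geq 3$.

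### 1.2 Related Works

**MFC for Uniform Interaction:** Error bounds of order $1/\sqrt N$ were proved by Gu et al. [2021], and for several classes of agents by Mondal, Agarwal et al. [2022].

**Dense and Sparse Networks:** Graphon and non-exchangeable limits retain a description of the network [Caines and Huang, 2021; Mekkaoui and Pham, 2026]. So do the sparse limits of Schmidt and Cui [2026] and arXiv:2612.17380. Jackson and Lacker [2023] justify ordinary MFC for convex diffusion control on regular graphs of growing degree. We study the supremum of the error over all networks.

**Undecidability in Graph Limits:** Bowen, Chapman, Lubotzky and Vidick [2024] and Bowen, Chapman and Vidick [2024], building on Ji et al. [2020], proved that the value of an input subgroup test cannot be approximated. This is our only deep external ingredient. Lyons, Terlov and Vidnyánszky [2025] deduced that the regularity lemma for bounded-degree graphs is ineffective, and arXiv:2612.19998 applies the same theorem to quantum capacity. The graph results let the test, or its radius, vary with the input, so they allow every individual value to be computable. To our knowledge, Theorem 3 is the first to exclude this.

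**Other Uncomputable Systems:** Planning under partial observation is undecidable at infinite horizon [Madani et al., 2003], a mechanism we do not use. Finite rules can produce uncomputable entropies [Hochman and Meyerovitch, 2010] and phase transitions [Purcell et al., 2024]. From such constructions we take the idea of giving successive computations shrinking shares of space. Here the graph is arbitrary, and any rule may be broken for a bounded price.

## 2 Cooperative MARL with Non-Uniform Interaction

A *model* consists of finite state and action spaces $\mathcal X,\mathcal U$, a transition function $P$, a reward $r$, a discount factor $\gamma\in(0,1)$ and a rational initial distribution $\boldsymbol\mu_0$. A *network* consists of a doubly stochastic $N\times N$ matrix $W$, for any $N$, and initial states $x_0^1,\dots,x_0^N$ with empirical distribution $\boldsymbol\mu_0$.

Agent $i$ sees the distributions
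$$\boldsymbol\mu_t^{i,N}=\sum_jW(i,j)\delta_{x_t^j},\qquad \boldsymbol\nu_t^{i,N}=\sum_jW(i,j)\delta_{u_t^j}.$$
Under a policy $\boldsymbol\pi=(\pi_t)_{t\ge0}$, the agents independently draw $u_t^i\sim\pi_t(x_t^i,\boldsymbol\mu_t^{i,N})$. They then independently draw $x_{t+1}^i\sim P(x_t^i,u_t^i,\boldsymbol\mu_t^{i,N},\boldsymbol\nu_t^{i,N})$. The value is
$$v_{\rm MARL}(\boldsymbol\pi)=\frac1N\sum_{i}\sum_{t\ge0}\gamma^t\,\mathbb E\,r(x_t^i,u_t^i,\boldsymbol\mu_t^{i,N},\boldsymbol\nu_t^{i,N}).$$
A network is *$K$-regular* if $KW$ is the adjacency matrix of a simple undirected graph.

## 3 Mean-Field Control

In MFC one agent follows the same rules, with the two distributions replaced by the laws $\boldsymbol\mu_t,\boldsymbol\nu_t$ of its own state and action. Its value $v_{\rm MF}(\boldsymbol\pi)$ does not involve $W$. Write $v^*_{\rm MARL}$ and $v^*_{\rm MF}$ for the suprema over the policies allowed by Assumption 3 below. The worst-case error of the model is
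$$\Delta=\sup_{\text{networks}}\,|v^*_{\rm MARL}-v^*_{\rm MF}|.$$

Taking disjoint copies of a network increases $N$ and leaves every value unchanged. Hence the error tends to zero as $N\to\infty$, uniformly over networks, if and only if $\Delta=0$.

## 4 Limits of MFC as an Approximation to Non-Uniform MARL

Lipschitz constants refer to the $L_1$ norm.

**Assumption 1.** $P$ is $L_P$-Lipschitz in $(\boldsymbol\mu,\boldsymbol\nu)$.

**Assumption 2.** $|r|\le M_R$, and $r$ is $L_R$-Lipschitz in $(\boldsymbol\mu,\boldsymbol\nu)$.

**Assumption 3.** Each $\pi_t$ is $L_Q$-Lipschitz in $\boldsymbol\mu$.

Put $S_P=1+L_Q+L_P(2+L_Q)$. Theorem 1 of Mondal, Aggarwal and Ukkusuri [2022] asserts an $\mathcal O(1/\sqrt N)$ error when, in addition, $r$ is affine and $\gamma S_P<1$.

**Example 1.** Take $\mathcal X=\{0,1\}$, one action, $r=x$ and uniform $\boldsymbol\mu_0$. State 1 is absorbing, and state 0 becomes 1 with probability $\kappa\boldsymbol\mu(1)$. On two disjoint cliques, one for each initial state, nothing moves. In MFC, $\boldsymbol\mu_1(1)=1/2+\kappa/4$. The error is therefore at least $\gamma\kappa/4$, however large the cliques are. Yet all the hypotheses hold for small $\kappa$ and $L_Q$. The earlier proof uses the population distributions in the conditional laws of $u_t^i$ and $x_{t+1}^i$, where the model has the weighted ones.

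Call $P$ *pairwise* if
$$P(x,u,\boldsymbol\mu,\boldsymbol\nu)=\sum_y\boldsymbol\mu(y)\,p(x,u,y)$$
for rational distributions $p(x,u,y)$ on $\mathcal X$. Equivalently, agent $i$ draws one neighbour from $W(i,\cdot)$ and reacts to its state. A real number is *computable* if an algorithm can approximate it to any requested accuracy.

**Theorem 1.** *There is an uncomputable $\theta^*\in(0,1)$ with the following property. Let $K\ge3$, and let $\gamma,\kappa\in(0,1)$ be rational. There exist $\mathcal X$, $\boldsymbol\mu_0$, a pairwise $P$ with $\mathcal U=\{0,1\}$ and $L_P\le\kappa$, and $f_0,f_1:\mathcal X\times\mathcal U\to\mathbb Q$, such that the reward $r=f_0-\theta f_1$ satisfies:*

*(a) For every $\theta\ge0$,*
$$\Delta=\max\{\theta^*-\theta,\,0\}.$$

*(b) For $\theta=0$ and the policy that always plays 1, the supremum of $v_{\rm MARL}$ over networks is $\theta^*$. The supremum of $|v_{\rm MARL}-v_{\rm MF}|$ is $\theta^*$ plus a rational number.*

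*Both statements remain true if only $K$-regular networks are allowed. Statement (a) also holds if $v^*_{\rm MARL}$ is taken over all centralized, history-dependent policies.*

For small $\kappa$ and $L_Q$, this model meets every hypothesis of the earlier paper.

**Corollary 1.** *Fix one such model.*

1. *No algorithm decides, given a rational $\theta$, whether MFC approximates MARL on all networks.*
2. *The bounds output by any algorithm that lists valid rational upper bounds on the error in (b) stay a positive distance above that error.*
3. *No computable function of $n$ bounds the size of the smallest $K$-regular network that comes within $1/n$ of that error.*

*Proof.* A procedure as in (1) would compute $\theta^*$ by bisection. The error in (b) is a computable rational on each $K$-regular network, so enumerating networks gives lower bounds converging to the supremum. A failure of (2) or (3) would supply matching upper bounds. ∎

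**Theorem 2.** *An algorithm turns any Turing machine into a model with pairwise $P$, rational $\gamma$ and rational reward $r(x,u)\in[-1,1]$, such that the following holds. If the machine runs forever, then $\Delta=0$. If it halts, then $(1-\gamma)\Delta\ge1/5$, already on 3-regular networks.*

### 4.1 Proof Outline

A *test* consists of a finite set of generators, a finite list $F$ of nonempty words in the generators and their inverses, and a function $g:\{0,1\}^F\to\mathbb Q$. A *finite action* assigns to each generator a permutation of a finite nonempty set $V$, written on the right. Put
$$g(v)=g\big((\mathbf 1[vw=v])_{w\in F}\big),\qquad \operatorname{val}(g)=\sup_{\text{finite actions}}\frac1{|V|}\sum_{v\in V}g(v).$$
This supremum is called the sofic value of the test.

**Fact.** *From $n$ one can compute a $\{0,1\}$-valued test $g_n$ and a rational $\lambda_n>0$ as follows. If the $n$th Turing machine halts, some finite action has $g_n(v)=1$ for all $v$. Otherwise $\operatorname{val}(g_n)\le1-\lambda_n$.*

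This combines Theorem 7.3 of Bowen, Chapman, Lubotzky and Vidick [2024] with Theorem 1.1 of Bowen, Chapman and Vidick [2024]. See Theorem 8 of Lyons et al. [2025] and the paragraph following it. The tests there take values in $[0,1]$. Replacing each by the indicator that it equals 1 preserves both conclusions.

**Theorem 3.** *There is a test $g^*$ on two generators whose value $\theta^*\in(0,1)$ is uncomputable. Arbitrarily accurate approximations of $\theta^*$ would decide the halting problem.*

*Step 1:* We merge all the $g_n$ into one local rule. The intended solution is a binary forest whose nodes at height $t$ spell the $t$th configuration of one machine. Since two nodes are needed to support one, the effect of a broken rule halves at each level. A fixed penalty then makes cheating unprofitable, which gives Theorem 3 (Appendix A).

*Step 2:* Agents evaluate $g^*$ by sending random signs along words and checking whether their own sign returns. In MFC the returning sign is independent of their own.

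*Step 3:* On a general $W$ the signs follow random walks rather than permutations. A rounding lemma shows that a further fixed penalty removes any advantage this could give. This proves Theorem 1 (Appendix B).

*Step 4:* Repeatedly eliminating agents with low scores turns a small gap into a constant one, which proves Theorem 2 (Appendix C).

## 5 A Computable Formula for Weak Ties

Fix a policy. Let $\mathcal Z$ be the set of sequences $z=(\boldsymbol\mu_t,\boldsymbol\nu_t)_{t\ge0}$ of state and action distributions, with arbitrary first term. It is convex and compact for the norm $\|z\|=\sum_t\gamma^t(|\boldsymbol\mu_t|_1+|\boldsymbol\nu_t|_1)$.

Consider one agent that starts at $x$ and sees the prescribed distributions $z$. Let $J(x,z)$ be its value, and let $m(x,z)\in\mathcal Z$ list the laws of its own states and actions. With $\varphi$ ranging over continuous convex functions on $\mathcal Z$, define
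$$V^+=\inf_\varphi\sum_x\boldsymbol\mu_0(x)\max_{z}\big[J(x,z)+\varphi(m(x,z))-\varphi(z)\big],$$
$$V^-=\sup_\varphi\sum_x\boldsymbol\mu_0(x)\min_{z}\big[J(x,z)-\varphi(m(x,z))+\varphi(z)\big].$$
Let $\mathcal W_K$ be the set of networks with all $W(i,j)\le1/K$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\gamma S_P<1$. For every $K\ge1$, both*
$$\sup_{\mathcal W_K}v_{\rm MARL}-V^+\qquad\text{and}\qquad V^--\inf_{\mathcal W_K}v_{\rm MARL}$$
*lie between $0$ and $C_0(\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|})/\sqrt K$, where $C_0$ depends only on $\gamma,M_R,L_P,L_R,L_Q$. If the model and the policy are computable, so are $V^\pm$.*

Thus the worst-case error of evaluating the policy by MFC converges, as $K\to\infty$, to $\max\{V^+-v_{\rm MF},\,v_{\rm MF}-V^-\}$. Convex functions enter through the classical link between averaging and convex order [Strassen, 1965].

The averaging argument of Mondal, Aggarwal and Ukkusuri corresponds to affine $\varphi$. If $P$ and $\boldsymbol\pi$ ignore the mean field and $r=\boldsymbol a^T\boldsymbol\mu+\boldsymbol b^T\boldsymbol\nu+f(x,u)$, the choices $\varphi=\pm\sum_t\gamma^t(\boldsymbol a^T\boldsymbol\mu_t+\boldsymbol b^T\boldsymbol\nu_t)$ give $V^+=V^-=v_{\rm MF}$. Theorem 4 says that convex $\varphi$ suffice for every Lipschitz model.

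## 6 Conclusion

In the limit of weak ties, the cost of ignoring the network has an exact dual formula. At any fixed degree $K\ge3$ it can be uncomputable, even for one finite model with affine dynamics. Our hard models have large, engineered state spaces, and useful sufficient conditions remain possible. However, every checkable sufficient condition must miss some models in which MFC is exact.

## A Proof of Theorem 3

### A.1 Two Reductions

The first reduction adapts the wreath product embedding of Neumann and Neumann [1959].

**Lemma 1.** *From a test one can compute a test on two generators $a,b$ with the same function $g$ and the same set of attainable averages.*

*Proof.* Let the generators be $s_1,\dots,s_k$. Put $b_l=a^{2^l}ba^{-2^l}$ for $1\le l\le2k$, and substitute the commutator $[b_{2j-1},b_{2j}]$ for $s_j$. An action of $a,b$ then defines an action of the $s_j$ with the same average.

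Conversely, take an action of the $s_j$, and let $V$ be two disjoint copies of it. Each generator now has the form $(\sigma\oplus\mathrm{id})(\mathrm{id}\oplus\sigma)$. The second factor has the same cycle type as the inverse of the first. So $s_j=[y_{2j-1},y_{2j}]$ for some permutations $y_l$ of $V$.

Let $M=2^{2k+2}$. On $V^{\mathbb Z_M}$, let $a$ shift the coordinates forward. Let $b$ apply $y_l$ in coordinate $2^l$, for each $l$, and fix the other coordinates. Then $b_l$ applies $y_i$ in coordinate $2^i-2^l$. For different $l$ these sets of coordinates meet only in 0, by uniqueness of binary expansions. Hence $[b_{2j-1},b_{2j}]$ acts as $s_j$ in coordinate 0 and trivially elsewhere, which preserves the average. ∎

A *structure* is a finite nonempty set $\Omega$ of *cells*, with labels from a fixed finite alphabet and a fixed finite list of partial injections, called *pointers*. A *local score* gives each cell a rational number determined by the isomorphism type of its neighbourhood of a fixed radius.

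**Lemma 2.** *The supremum over structures of the average of a local score is the value of a test.*

*Proof.* Record in each label which pointers are defined at the cell. Encode labels as bit strings, giving unused strings a default meaning. Take one generator for each pointer and one for each bit.

A finite action determines a structure: a bit is 1 at $v$ if its generator moves $v$, and each pointer is the restriction of its generator to the recorded domain. The score of $v$ depends on finitely many conditions $vw=v$, so it is a test.

Conversely, given a structure, extend its pointers to permutations and let them act on both copies in $\Omega\times\{0,1\}$. Let each bit generator swap the copies where that bit is 1. This action determines two disjoint copies of the structure. ∎

By Lemma 1, assume that the tests $g_1,g_2,\dots$ of the Fact use the letters $\mathcal S=\{a,b,a^{-1},b^{-1}\}$. We construct a local score with value
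$$\theta^*=\sum_{n\ge1}2^{-\tau_n-2}\operatorname{val}(g_n),\tag{1}$$
where $0<\tau_1<\tau_2<\cdots$ are computable integers. Lemmas 2 and 1 then give $g^*$. Some machines halt, so $0<\theta^*<1$.

### A.2 The Construction

**Instructions.** Write $g_n$ in conjunctive normal form, with literals $vw=v$ and $vw\ne v$. Let $\ell_n$ bound the word lengths. Block $n$ is the following list:

1. NEW.
2. For each clause, its literals followed by END. A literal is listed as $\mathrm{MOVE}_s$ for each successive letter $s$ of its word, followed by EQ or NE according to its type.
3. $3\ell_n$ copies of WAIT, and then PAY.

Fix a Turing machine with a one-sided tape that issues blocks $1,2,\dots$ in order. It issues an instruction by visiting the first square in a designated state, and every other step counts as WAIT. It issues NEW at time 0 and does not move its head in the first step.

Its configuration at time $t$ is then a string $z_t$ of length $t+1$, with the state attached to the scanned symbol. The first symbol determines the instruction. Moreover $z_{t+1}=\Phi(z_t)$, where $\Phi$ updates each symbol by a fixed function of that symbol and its neighbours (or their absence), and appends a blank. Extend this local rule arbitrarily, so that $\Phi$ is defined on all strings.

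Let $\alpha_n,\beta_n,\tau_n$ be the times of NEW, the last END, and PAY in block $n$. Put $\beta_n=\alpha_n$ if there is no clause. Then $\tau_n-\beta_n\ge3\ell_n$.

**Nodes.** Each cell carries a symbol, a side bit, a clause bit $C$ and an acceptance bit $O$. The pointers are $\mathrm{next},L,R,a,b,c,\rho$, written on the right. A *node* is a maximal next-path starting at a cell with no predecessor. We identify a node $v$ with its first cell, and write $z(v)$ for its string. Its instruction is read from its first symbol.

We impose three rules on each node $v$. An equation with an undefined side counts as false.

**(R1)** If $v$ has one cell, then $z(v)=z_0$, and $v\rho,v\rho^2,v\rho^3$ are defined and are not one-cell nodes. Otherwise its *children* $vL,vR$ are nodes with side bits $0,1$ respectively, and $\Phi(z(vL))=\Phi(z(vR))=z(v)$.

**(R2)** For each $s\in\mathcal S$, $vs$ is a node and $z(vs)=z(v)$.

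**(R3)** If the instruction is NEW, then $vc=v$, $C(v)=0$ and $O(v)=1$. Otherwise put $v'=vL$. We require $vsL=v's$ for all $s\in\mathcal S$, together with the following.

| Instruction | Pointer $c$ | $C(v)$ | $O(v)$ |
|---|---|---|---|
| $\mathrm{MOVE}_s$ | $vcL=v'cs$ | $C(v')$ | $O(v')O(vR)$ |
| EQ | $vc=v$ | $C(v')\vee\mathbf 1[v'c=v']$ | $O(v')O(vR)$ |
| NE | $vc=v$ | $C(v')\vee\mathbf 1[v'c\ne v']$ | $O(v')O(vR)$ |
| END | $vcL=v'c$ | $0$ | $O(v')O(vR)C(v')$ |
| WAIT, PAY | $vcL=v'c$ | $C(v')$ | $O(v')O(vR)$ |

**Local checks.** The first cell checks (R3), the side bits and the one-cell case of (R1).

For (R2), every cell $y$ checks that $ys$ is defined and has the same symbol. It checks that $ys$ is first in its path if $y$ is first, and last if $y$ is last. If $y$ is not last, it checks that $s$ commutes with next at $y$.

For $L$ and $R$ in a node with at least two cells, the last cell checks that it is blank. The other cells make the checks just described, with two changes. The penultimate cell plays the role of the last. The symbol of $y$ must be the output of the local rule of $\Phi$ at the image of $y$.

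By induction along the path, a node with no failing cell obeys (R1)–(R3).

**Score.** Cells fixed by next are padding and score 0. Every other cell scores $-14$ if it fails a check. In addition, the first cell of a node scores $+1$ if its instruction is PAY and $O=1$. This score is local. Cells on next-cycles never score positively.

### A.3 Lower Bound

Fix $k$ and finite actions for $g_1,\dots,g_k$. After taking disjoint copies, all of them act on one set $V$. Put $T=\tau_k$.

For $0\le t\le T$, create a node $(x,\omega)$ with string $z_t$ for each $x\in V$ and $\omega\in\{0,1\}^{T-t}$. Its side bit is the last bit of $\omega$, if there is one. For $t>0$ its children are $(x,\omega0)$ and $(x,\omega1)$. For $\alpha_n\le t<\alpha_{n+1}$, let $a,b$ act on $x$ by the $n$th action. Extend these pointers cell by cell.

Define $c,C,O$ by (R3), inductively in $t$. The pointer $c$ acts on $x$ by the word moved so far, and the bits do not depend on $\omega$. At time $\tau_n$ we have $O=g_n(x)$.

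The number of cells is $|V|\sum_{t\le T}(t+1)2^{T-t}<4\cdot2^T|V|$. Pad it to exactly $4\cdot2^T|V|$. Let $\rho$ be a cycle through all cells in which every fourth cell is a one-cell node. No check fails, and the average score is
$$\sum_{n\le k}2^{-\tau_n-2}\,\frac1{|V|}\sum_{x\in V} g_n(x).$$
Optimizing the actions and letting $k\to\infty$ gives the lower bound in (1).

### A.4 Upper Bound

Take any structure, and let $n_f$ be the number of nodes that contain a failing cell. The children of the remaining nodes are all distinct, by injectivity and the side bits.

**Invalid strings.** Let $V_t$ be the set of nodes with string $z_t$, and let $V_\times$ be the set of nodes in no $V_t$. A node of $V_\times$ with no failing cell has two children in $V_\times$. Thus $2(|V_\times|-n_f)\le|V_\times|$, that is, $|V_\times|\le2n_f$.

Call a node of $V_t$ *bad* if it has a failing cell or a child in $V_\times$, and *good* otherwise. Let $e_t$ count the bad nodes of $V_t$. Then $\sum_te_t\le3n_f$.

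**Level sizes.** For good $v\in V_0$, the sets $\{v,v\rho,v\rho^2,v\rho^3\}$ have four elements and are pairwise disjoint, by (R1) and injectivity. So $|V_0|\le|\Omega|/4+e_0$. A good node of $V_{t+1}$ has two children in $V_t$, so $|V_{t+1}|\le|V_t|/2+e_{t+1}$. Hence
$$|V_t|\le2^{-t-2}|\Omega|+\sum_{j\le t}2^{j-t}e_j.\tag{2}$$

**One block.** Fix $n$, drop it from $\alpha,\beta,\tau,\ell$, and put $E_n=\sum_{t=\alpha}^{\tau}e_t$. For $v\in V_\beta$ write $v_t=vL^{\beta-t}$. Call $v$ *clean* if $v_t$ is a good node of $V_t$ for every $t\in[\alpha,\beta]$. Following $L$ from a node that is not clean reaches a bad node. By injectivity, at most $E_n$ nodes of $V_\beta$ are not clean.

Restrict $a,b$ to partial injections of $V_\beta$, and extend them to permutations of $V_\beta$. Write $v\cdot w$ for the resulting action. For clean $v$, (R2) gives $v\cdot s=vs$. Repeated use of (R3) then gives
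$$(v\cdot s)_t=v_ts\qquad(s\in\mathcal S,\ \alpha\le t\le\beta).\tag{3}$$

Suppose that $v\cdot w$ is clean for every word $w$ of length at most $\ell$. This excludes at most $5^\ell E_n$ nodes $v$. We claim that
$$v_tc=(v\cdot w)_t,$$
where $w$ lists the letters moved since the latest NEW, EQ or NE, up to time $t$. At those three instructions the claim is part of (R3). At $\mathrm{MOVE}_s$, induction and (3) give
$$v_tcL=v_{t-1}cs=(v\cdot w)_{t-1}s=(v\cdot ws)_{t-1}=(v\cdot ws)_tL,$$
and we cancel $L$. The remaining instructions are handled in the same way, without $s$.

Since $L$ is injective, $(v\cdot w)_t=v_t$ holds exactly when $v\cdot w=v$. So every literal is evaluated correctly, and $O(v)=1$ implies $g_n(v)=1$. If $o_t$ counts the nodes of $V_t$ with $O=1$, we obtain
$$o_\beta\le\operatorname{val}(g_n)|V_\beta|+5^\ell E_n.$$

For $\beta\le t<\tau$, a good node of $V_{t+1}$ with $O=1$ has two children with $O=1$. Hence $o_{t+1}\le o_t/2+e_{t+1}$. Using $2^{\tau-\beta}\ge5^\ell$ and (2), we get
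$$o_{\tau_n}\le2^{-\tau_n-2}\operatorname{val}(g_n)|\Omega|+\sum_{j\le\tau_n}2^{j-\tau_n}e_j+2E_n.$$

**All blocks.** The blocks occupy disjoint time intervals. The total positive score is therefore at most
$$|V_\times|+\sum_no_{\tau_n}\le2n_f+\theta^*|\Omega|+4\sum_te_t\le\theta^*|\Omega|+14n_f.$$
The penalties total at least $14n_f$. This proves (1).

### A.5 Uncomputability

Enumerating finite actions approximates each $\operatorname{val}(g_k)$ from below. By (1),
$$2^{-\tau_n-2}\operatorname{val}(g_n)=\theta^*-\sum_{k\ne n}2^{-\tau_k-2}\operatorname{val}(g_k).$$
Approximations of $\theta^*$ would therefore give upper bounds converging to $\operatorname{val}(g_n)$. Run the $n$th machine while searching for an upper bound below 1. By the Fact, exactly one of these two computations stops. This decides the halting problem. ∎

## B Proof of Theorem 1

### B.1 Rounding to Permutations

Let $g$ be a test on $a,b$. Choose an integer $G\ge1$ with $|g|\le G$, and put
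$$C_g=2G+6G\sum_{w\in F}|w|.$$
Let $Q$ be the multilinear extension of $g$ to $[0,1]^F$.

Let $B_s$, $s\in\mathcal S$, be nonnegative matrices indexed by a finite set $A$, with row sums at most 1. Write $B_w$ for their product along a word $w$, without cancellation. Define
$$q(i)=Q\big((B_w(i,i))_{w\in F}\big)-C_g\big(2-B_{aa^{-1}}(i,i)-B_{bb^{-1}}(i,i)\big).\tag{4}$$
For the permutation matrices of an action, $q(i)=g(i)$. If every diagonal entry in (4) is replaced by zero, the result is $q_0=g(\mathbf 0)-2C_g<0$.

**Lemma 3.** $\sum_{i\in A}q(i)\le|A|\operatorname{val}(g)$.

*Proof.* For $s\in\{a,b\}$, put $M_{ij}=B_s(i,j)$, $M'_{ij}=B_{s^{-1}}(j,i)$ and $\delta_s=|A|-\sum_{i,j}M_{ij}M'_{ij}$. The row bounds give
$$\sum_{i,j}M_{ij}(1-M'_{ij})\le\delta_s,\qquad\sum_{i,j}M'_{ij}(1-M_{ij})\le\delta_s.$$

Call $(i,j)$ a *link* if $M_{ij}>1/2$ and $M'_{ij}>1/2$. The links form a partial injection. For any other pair,
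$$M_{ij}M'_{ij}\le M_{ij}(1-M'_{ij})+M'_{ij}(1-M_{ij}).$$
So the links contribute at least $|A|-3\delta_s$ to $\sum M_{ij}M'_{ij}$.

Extend the links to a permutation $i\mapsto is$ of $A$, and put $\delta=\delta_a+\delta_b$. For all four letters $s\in\mathcal S$,
$$\sum_i\big(1-B_s(i,is)\big)\le3\delta.$$
The entry $B_w(i,iw)$ is at least the product of the entries along the path that $w$ traces from $i$. Every prefix of $w$ permutes $A$, so $\sum_i(1-B_w(i,iw))\le3|w|\delta$. The row bound for $B_w$ also gives
$$|B_w(i,i)-\mathbf 1[iw=i]|\le1-B_w(i,iw).$$

Finally, $Q$ is $2G$-Lipschitz in each coordinate. The first term of (4) therefore sums to at most $\sum_ig(i)+C_g\delta$. The penalty term sums to $C_g\delta$. ∎

### B.2 Estimating $q$ by Pairwise Interaction

The initial states are $K+1$ colours $0,\dots,K$, and $\boldsymbol\mu_0$ is uniform on them. Agents keep their colours. Agents of nonzero colour are always *active*. An agent of colour 0 becomes active if it plays 1 at time 0, and no other action has any effect. Let $A$ be the set of active agents of colour 0. Any policy, centralized or not, only selects a possibly random $A$.

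A state also holds a clock, a register in $\{-1,0,1\}$, and finite memory for the procedures below. At each step agent $i$ draws a neighbour from $W(i,\cdot)$, and discards the draw with probability $1-\kappa$. So $P$ is pairwise and $L_P\le\kappa$.

**Reads.** A *read from colour $k$* lasts $K$ steps. An active agent of colour other than $k$ succeeds if no draw is discarded and its draws are active agents of the $K$ colours other than its own, in increasing order. At the end, a successful agent copies the register that it saw on the draw of colour $k$. Every other register becomes 0.

Let $m_l(i)$ be the total weight that $W(i,\cdot)$ gives to active agents of colour $l$, and put $\eta=(\kappa/K)^K$. Agent $i$ copies from $j$ with probability $\eta D_k(i,j)$, where
$$D_k(i,j)=K^K\,W(i,j)\prod_{l\notin\{k,\,\mathrm{colour}(i)\}}m_l(i)$$
if both are active and only $j$ has colour $k$, and $D_k(i,j)=0$ otherwise. A nonzero row sums to $K^K\prod_{l\ne\mathrm{colour}(i)}m_l(i)$. This is at most 1 by the inequality of arithmetic and geometric means.

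Define the $B_s$ as the $A\times A$ blocks of
$$B_a=D_1D_3D_0,\quad B_{a^{-1}}=D_3D_1D_0,\quad B_b=D_2D_3D_0,\quad B_{b^{-1}}=D_3D_2D_0.$$

**Probes.** To *probe* a word $w$, each $i\in A$ draws a fresh uniform sign $\xi_i$, remembers it and places it in its register. The other registers are 0. The agents then perform the $3|w|$ reads that make up $B_w$, from right to left. Agent $i$ records $\eta^{-3|w|}\xi_i$ times its final register.

The draws of each read are independent of the current registers. So, given the signs, the final register of $i$ has mean $\eta^{3|w|}(B_w\xi)_i$. The record therefore has mean $B_w(i,i)$.

Given $A$, different probes are independent. Probe each word in (4) once, and substitute the records for the diagonal entries. By multilinearity, the result $\hat q(i)$ satisfies
$$\mathbb E[\hat q(i)\mid A]=q(i).\tag{5}$$
It takes finitely many rational values and is available at a fixed time $T$.

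In MFC the draws come from the deterministic distributions $\boldsymbol\mu_t$. The final register is then independent of the agent's own sign. The records are independent with mean zero, so $\mathbb E\hat q=q_0$.

**Regular networks.** Given an action on $V$, take the agents $V\times\{0,\dots,K\}$, coloured by the second coordinate. Join $(v,1)$ to $(va,3)$, and $(v,2)$ to $(vb,3)$. For every other pair of distinct colours $k,l$, join $(v,k)$ to $(v,l)$.

The graph is simple, and each agent has exactly one neighbour of each other colour. If everyone is active, $D_k$ selects the neighbour of colour $k$. The $B_s$ are then the permutation matrices of the action.

### B.3 Proof of the Theorem

Use $g=g^*$. Let $f_0=(K+1)\gamma^{-T}\hat q(i)$ for an active agent of colour 0 at time $T$. Let $f_1=K+1$ for an agent of colour 0 that plays 1 at time 0. Both functions vanish otherwise, and the clock stops at $T+1$.

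By (5), Lemma 3 and $|A|\le N/(K+1)$, the value given $A$ is
$$\frac{K+1}N\sum_{i\in A}(q(i)-\theta)\le\max\{\theta^*-\theta,0\}.$$
Always playing 0 earns 0. Always playing 1 on the regular networks above earns values approaching $\theta^*-\theta$. In MFC, playing 1 with probability $p$ earns $p(q_0-\theta)\le0$, so $v^*_{\rm MF}=0$. This proves (a).

In (b) we have $|A|=N/(K+1)$, so the same argument gives $\sup v_{\rm MARL}=\theta^*$ and $v_{\rm MF}=q_0$. Since $q(i)\ge-G-2C_g$, every network has $v_{\rm MARL}-v_{\rm MF}\ge-2G$. The supremum of this difference is $\theta^*-q_0\ge2G$. Hence $\theta^*-q_0$ is also the supremum of its absolute value. ∎

## C Proof of Theorem 2

For the $n$th machine put $\lambda=\lambda_n$ and $g=g_n-1+\lambda$. Use Appendix B.2 with $K=3$ and $\kappa=1$. Put $H=G+2C_g$, so that $|q|\le H$, and put $p=\lambda/(4H+\lambda)$. Choose $R\ge1$ with $(1-p/2)^R\le1/2$. Let $d$ be three times the greatest length of a probed word, and put $\epsilon=(40R\,4^{Rd})^{-1}$.

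After the decision at time 0, the agents run $R$ rounds. In each round every active agent of colour 0 averages independent copies of $\hat q(i)$. Since $\hat q$ is bounded, a computable number of copies makes the probability of an error of $\lambda/4$ or more at most $\epsilon$. Agents whose average is below $\lambda/2$ are *eliminated*, and become inactive at the end of the round.

From the final time $T$ onward, surviving agents of colour 0 receive $+1$ per step and eliminated agents receive $-1$. All other rewards are 0. Choose a rational $\gamma<1$ with $\gamma^T\ge9/10$.

In MFC the estimates have mean $q_0<0$, so an entrant is eliminated with probability at least $1/2$. Hence $v^*_{\rm MF}=0$.

Suppose that the machine runs forever. Then $\operatorname{val}(g)\le0$, and Lemma 3 gives $\sum_{i\in A}q(i)\le0$ for the current active set in every round. Since $q\ge-H$, at least a fraction $p$ of $A$ has $q(i)\le\lambda/4$. Each such agent is eliminated with probability at least $1/2$. In expectation, at most half of the entrants survive all the rounds. Every policy thus has value at most 0, and $\Delta=0$.

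Suppose that the machine halts. Take the 3-regular network of an action with $g_n\equiv1$, and let everyone enter. Compare the process with one that uses the same draws and signs but eliminates nobody. In that process $q\equiv\lambda$, so each average falls below $\lambda/2$ with probability at most $\epsilon$.

Given the draws and signs, an agent's average depends only on which agents within distance $d$ are active. By induction on the rounds, agent $i$ survives unless some agent within distance $Rd$ has a low average in some round of the comparison process. That event has probability at most $R\,4^{Rd}\epsilon=1/40$. Therefore
$$(1-\gamma)v^*_{\rm MARL}\ge\frac9{10}\cdot\frac14\cdot\frac{19}{20}>\frac15.\qquad∎$$

## D Proof of Theorem 4

### D.1 Approximation Result

The next lemma uses the standard coupling with independent agents [Sznitman, 1991].

**Lemma 4.** *There is $\Lambda$, depending only on $\gamma,M_R,L_P,L_R,L_Q$, such that for every network and all $z^1,\dots,z^N\in\mathcal Z$,*
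$$\Big|v_{\rm MARL}-\frac1N\sum_iJ(x_0^i,z^i)\Big|\le\Lambda\bigg[\frac1N\sum_i\Big\|z^i-\sum_jW(i,j)\,m(x_0^j,z^j)\Big\|+\frac{\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|}}{1-\gamma}\sqrt{\max_{i,j}W(i,j)}\bigg].$$

*Proof.* Let $(\bar x^i,\bar u^i)$ be independent agents that start at $x_0^i$ and see $z^i=(\boldsymbol\mu_t^i,\boldsymbol\nu_t^i)_t$. Put
$$d_t=\frac1N\sum_i\mathbb E\Big[\Big|\sum_jW(i,j)\delta_{\bar x_t^j}-\boldsymbol\mu_t^i\Big|_1+\Big|\sum_jW(i,j)\delta_{\bar u_t^j}-\boldsymbol\nu_t^i\Big|_1\Big].$$
By independence and Cauchy–Schwarz, the expected $L_1$ deviation of $\sum_jW(i,j)\delta_{\bar x_t^j}$ from its mean is at most $(|\mathcal X|\sum_jW(i,j)^2)^{1/2}$. The same bound holds for actions, with $|\mathcal U|$. So $\sum_t\gamma^td_t$ is at most the bracket in the lemma.

Couple each real draw maximally with its barred counterpart, independently across agents given the past. Let $p_t$ be the average over $i$ of $\Pr(x_t^i\ne\bar x_t^i)$, and define $p'_t$ in the same way for state–action pairs. The columns of $W$ sum to 1. Hence the average expected errors in the two observed distributions are at most $2p_t+d_t$ and $2p'_t+d_t$. It follows that
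$$p'_t\le p_t+L_Q(p_t+d_t/2),\qquad p_{t+1}\le p'_t+L_P(p_t+p'_t+d_t)\le S_P(p_t+d_t).$$
Since $p_0=0$,
$$\sum_t\gamma^tp_t\le\frac{\gamma S_P}{1-\gamma S_P}\sum_t\gamma^td_t.$$
The average expected rewards at time $t$ differ by at most $2M_Rp'_t+2L_R(p_t+p'_t+d_t)$. Summing with weights $\gamma^t$ proves the lemma. ∎

The maps $J(x,\cdot)$ and $m(x,\cdot)$ are Lipschitz on $\mathcal Z$. Indeed, two maximally coupled agents that see $z$ and $z'$ separate by time $t$ with probability at most $(L_P+L_Q)\sum_{j\le t}|z_j-z'_j|_1$. The discounted sum of these bounds is $(L_P+L_Q)\|z-z'\|/(1-\gamma)$.

### D.2 Proof of the Theorem

It suffices to treat $V^+$, since replacing $r$ by $-r$ gives the statement for $V^-$.

**Upper bound.** On any network, the equations $z^i=\sum_jW(i,j)m(x_0^j,z^j)$ can be solved by induction on time, first for the state component and then for the action component. For convex $\varphi$, Jensen's inequality and the column sums give
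$$\sum_i\varphi(z^i)\le\sum_i\varphi(m(x_0^i,z^i)).$$
Hence $\frac1N\sum_iJ(x_0^i,z^i)\le V^+$. Lemma 4 now gives the upper bound with $C_0=\Lambda/(1-\gamma)$.

**Lower bound.** Take a finite $\delta$-net of $\mathcal Z$. A *type* $k$ is a pair $(x_k,z_k)$, with $\boldsymbol\mu_0(x_k)>0$ and $z_k$ in the net. Write $J_k,m_k$ for the values of $J,m$ at this pair.

Let $\Gamma$ range over probability distributions on pairs of types whose two marginals equal the same $\rho$, where $\rho$ has state marginal $\boldsymbol\mu_0$. Put
$$U_\delta=\max_\Gamma\Big\{\sum_k\rho(k)J_k-\Lambda\sum_k\Big\|\sum_l\Gamma(k,l)(m_l-z_k)\Big\|\Big\}.$$

Rational $\Gamma$ are dense in this polytope. For such a $\Gamma$, take $N\rho(k)$ agents of type $k$, and set
$$W(i,j)=\frac{\Gamma(k,l)}{N\rho(k)\rho(l)}$$
when $i,j$ have types $k,l$. This matrix is doubly stochastic, and its entries tend to 0 as $N\to\infty$. Lemma 4 yields
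$$\sup_{\mathcal W_K}v_{\rm MARL}\ge U_\delta\quad\text{for every }K.\tag{6}$$

Write $-\Lambda\|y\|$ as the minimum of $p(y)$ over linear functionals $p$ of norm at most $\Lambda$. Introduce multipliers $h_k$ for the equality of the marginals. The minimax theorem provides functionals $p_k$ and numbers $h_k$ such that
$$\zeta_x=\max_{k:\,x_k=x}\ \max_l\ \big[J_k+p_k(m_l-z_k)+h_k-h_l\big]$$
satisfies $\sum_x\boldsymbol\mu_0(x)\zeta_x\le U_\delta+\delta$. Define the convex, $\Lambda$-Lipschitz function
$$\varphi(y)=\max_k\big[J_k-\zeta_{x_k}+h_k+p_k(y-z_k)\big].$$
Then $\varphi(m_k)\le h_k$ and $\varphi(z_k)\ge J_k-\zeta_{x_k}+h_k$. Therefore
$$J_k+\varphi(m_k)-\varphi(z_k)\le\zeta_{x_k}.$$

By Lipschitz continuity, this extends from the net to all of $\mathcal Z$ with an error $\mathcal O(\delta)$. So $V^+\le U_\delta+C'\delta$, where $C'$ is an explicit function of the constants in the assumptions. Together with (6), letting $\delta\to0$ proves the lower bound.

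**Computability.** Letting $K\to\infty$ in (6) and using the upper bound gives
$$U_\delta\le V^+\le U_\delta+C'\delta.$$
For computable data and a rational net, $U_\delta$ is the maximum of a computable Lipschitz function on a rational polytope. Hence $V^+$ is computable. ∎
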